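\documentclass[11pt]{amsart}

\usepackage[left=3cm, right=3cm, top=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathsf{x}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Scr}{Scr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[A maximum entropy principle via UBM]{A maximum entropy principle for projected quantum states via unitary Brownian motion}
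\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an arbitrary pure state of a system of fixed finite dimension and a bath of $n$ qubits. Each bath qubit is rotated by an independent unitary Brownian motion for a time $t$ and is then measured. We prove that, as $n\to\infty$ and $nt\to\infty$, the mean Shannon entropy of the outcome is at most $\sum_{k=2}^{2^n}1/k+Q(\rho)+o(1)$, where $Q(\rho)$ is the subentropy of the reduced state of the system. The bound is sharp, and every sequence of states attaining it thermalizes deeply: the ensemble of post-measurement states converges in probability to the Scrooge ensemble of $\rho$. The same conclusion holds whenever the outcome probabilities alone have the limit law of the Gaussian model. Both results extend to a priori information depending on the outcome. The entropy bound fails when $nt$ stays bounded.
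\end{abstract}

\maketitle

\section{Introduction}

Which probability measure should describe a pure quantum state about which something is already known? With no information, symmetry selects the uniform measure. Nechita and Pellegrini \cite{NP} used the unitary Brownian motion (UBM) to build ensembles which remember a preferred state. They studied the probability vector obtained by measuring such a state, together with its R\'enyi entropies. Their reference value is $\sum_{k=2}^N1/k$, the mean Shannon entropy for a uniform state in dimension $N$.

Ensembles of pure states are also produced by measurements. When a bath is measured, a system entangled with it is left in a pure state which depends on the outcome. The law of this state is the \emph{projected ensemble}, and its convergence to a universal law is called \emph{deep thermalization} \cite{Cot,HC}. For a system with reduced state $\rho$, the expected law is the \emph{Scrooge ensemble} of Jozsa, Robb and Wootters \cite{JRW}. If the outcome carries information on the system, one expects a mixture of Scrooge ensembles. Mark et al.\ \cite{Mark} proposed this picture as a maximum entropy principle, with Porter--Thomas statistics of the outcome probabilities as a measurable signature.

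The rigorous derivations known to us start from a solvable model or from a large amount of randomness. They use a self-dual dynamics \cite{HC}, a Haar distributed state or basis of the whole bath \cite{GLMTZ,Cot,WR}, or a design of order $2k$ to control the $k$-th moment \cite{GMQX,MHHP}. Likewise, the Porter--Thomas law and the Haar value of the entropy have been derived for deep random circuits and for designs of growing order \cite{SH,Hung}.

In the present work we prove a maximum entropy principle which holds for \emph{all} states, and in which the entropy is the ordinary Shannon entropy $S$ of the outcome. The system has a fixed dimension $d$, the bath consists of $n$ qubits, and $N=2^n$. The only randomness required is a small error in the measurement axes: each bath qubit undergoes an independent UBM for a time $t$. Let $p_t$ be the resulting outcome distribution. If $n\to\infty$ and $nt\to\infty$, then
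\begin{equation}\label{eq:intro}
\E\, S(p_t)\leq \sum_{k=2}^N\frac1k+Q(\rho)+o(1),
\end{equation}
where $Q$ is the subentropy of \cite{JRW}. The bound is attained, and \emph{whenever it is attained, the projected ensemble converges to the Scrooge ensemble of $\rho$}, for most realizations of the noise. Thus one number, which involves no measurement on the system, certifies deep thermalization to all orders.

We also show that the signature proposed in \cite{Mark} is sufficient in this setting. If the outcome probabilities have the law of the squared norm of the appropriate Gaussian vector, then the post-measurement vectors themselves are asymptotically Gaussian, up to a phase. Theorem \ref{thm:main} contains these statements. It also covers power sums of every order $\alpha>1$, and the outcome-dependent Scrooge ensembles of \cite{Mark}.

The time $t$ may tend to zero, but the condition $nt\to\infty$ cannot be dropped. At the other end, $t=\infty$ is a Haar random product basis. For $d=1$, \eqref{eq:intro} then determines up to $o(1)$ the largest Wehrl entropy of a pure state of $n$ qubits; see \cite{GZ} for the corresponding question for one spin. Our arguments use compactness and give no rate of convergence.

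The proof rests on the fact that the noisy amplitudes are close to holomorphic polynomials in Gaussian variables, of large and nearly constant degree. We compare the squared modulus of such a polynomial with its squared gradient. The use of the gradient to detect Gaussian limits comes from the theory of fourth moment theorems on Wiener chaos \cite{NuP,NO}. The positivity we need is adapted from the correlation inequality of Barthe and Cordero-Erausquin for plurisubharmonic functions \cite{BCE}. Their inequality requires an exact circular symmetry, which our polynomials lack, and we have no moment bounds uniform in the degree. We deal with both problems by conditioning on all but a last piece of the noise.

The paper is organized as follows. Section \ref{sec:ubm} describes the noise and its holomorphic model, and Section \ref{sec:ens} introduces the ensembles. In Section \ref{sec:poly} we prove an extremal property of almost homogeneous polynomials. The main theorem is stated and proved in Section \ref{sec:main}. Section \ref{sec:cons} gives consequences and shows that the results are sharp.
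\bigskip

We now fix some notation. A standard complex Gaussian vector has independent circular Gaussian coordinates of variance $1$. The letter $G$ denotes such a vector, and $E$ an exponential variable of mean $1$; both are independent of everything else. Logarithms are natural and $S(p)=-\sum_xp(x)\log p(x)$. We put
$$f_1(r)=r\log r,\qquad f_\alpha(r)=r^\alpha\quad(\alpha>1).$$
With $\gamma$ denoting Euler's constant,
\begin{equation}\label{eq:scale}
\E f_1(rE)=f_1(r)+(1-\gamma)r,\qquad \E f_\alpha(rE)=\Gamma(1+\alpha)f_\alpha(r)\quad(\alpha>1).
\end{equation}
We write psh for plurisubharmonic. If $P$ is a vector-valued holomorphic map, then $\|P\|^2$ and $\log\|P\|^2$ are psh, and so is any convex nondecreasing function of them. The index $n$ is often omitted, and constants $C$ do not depend on it.

\section{Local Unitary Brownian Motion}\label{sec:ubm}

\subsection{Definition}

We use the normalization of \cite{NP} in dimension $2$, with indices in $\{0,1\}$:
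$$dU_t=i\,(dH_t)U_t-\tfrac12U_t\,dt,\qquad U_0=I.$$
Here $(H_t)$ is a Hermitian Brownian motion with $\E|H_t^{ab}|^2=t/2$. We allow $t=\infty$, in which case $U_t$ is Haar distributed. For finite $t'\leq t$, the matrix $U_t$ has the law of $U_{t'}U'_{t-t'}$, where $U'$ is an independent copy of $U$.

Let $\bU_t$ be the tensor product of $n$ independent copies of $U_t$. Operators on the bath act on $\C^d\otimes(\C^2)^{\otimes n}$ as the identity on the first factor. Let $\psi$ be a unit vector of this space, possibly random but independent of the noise. We write
\begin{equation}\label{eq:psit}
\psi_t=\bU_t\psi=\sum_{x\in\{0,1\}^n}\psi_t(x)\otimes e_x,\qquad \psi_t(x)\in\C^d,\qquad p_t(x)=\|\psi_t(x)\|^2.
\end{equation}

\subsection{Useful formulas}

The moments $y_k(t)=\E|U^{01}_t|^{2k}$ vanish at $t=0$ and satisfy $y_1'=-y_1+\frac12$ and $y_2'=-3y_2+2y_1$ \cite[Proposition 5.1]{NP}. Moreover $\E\|U_t-I\|_{\mathrm{HS}}^2=4(1-e^{-t/2})\leq 2t$. Using It\^o's isometry for the last estimate, we get for $t\leq2$
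\begin{equation}\label{eq:small}
\E|U_t^{01}|^2=\frac{1-e^{-t}}2,\qquad \E|U_t^{01}|^4\leq\frac{t^2}2,\qquad \E|U_t^{01}-iH_t^{01}|^2\leq Ct^2.
\end{equation}

\subsection{A holomorphic model}

For $0<s\leq1$ and $z\in\C^n$, let
$$K(z)=\bigotimes_{j=1}^nk(z_j),\qquad k(\zeta)=\frac1{\sqrt{1+s}}\begin{pmatrix}1&\sqrt s\,\zeta\\-\sqrt s\,\bar\zeta&1\end{pmatrix}.$$
Note that $k(\zeta)^*k(\zeta)=\frac{1+s|\zeta|^2}{1+s}I$.

\begin{lem}\label{lem:model}
There are a standard complex Gaussian vector $z\in\C^n$ and a diagonal unitary $D$ on the bath, both functions of the noise, such that for every unit vector $\chi$
$$\E\|D\bU_{2s}\chi-K(z)\chi\|^2\leq Cns^2.$$
\end{lem}

\begin{proof}
Consider one qubit. Almost surely no entry of $U_{2s}$ vanishes. Multiplying its rows by phases, we obtain a matrix $V=\left(\begin{smallmatrix}a&b\\-\bar b&a\end{smallmatrix}\right)$ with $|b|=|U^{01}_{2s}|$ and $a=\sqrt{1-|b|^2}$. Conjugating the process $H$ by a diagonal unitary preserves its law, rotates $b$ and fixes $|H^{01}_{2s}|$. Hence $b/|b|$ is uniform and independent of $(|b|,|H_{2s}^{01}|)$, and
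$$\zeta=s^{-1/2}|H_{2s}^{01}|\,b/|b|$$
is a standard complex Gaussian.

The two diagonal entries of $V^*k(\zeta)$ are equal and positive, and the other two have mean zero. So $\E V^*k(\zeta)=(1-\delta)I$ with $\delta\leq1$. Since $\E k^*k=I$, we have $2\delta I=\E(V-k)^*(V-k)$. By \eqref{eq:small} and $1-a\leq|b|^2$, this gives $0\leq\delta\leq Cs^2$. Doing this independently on each qubit, the expectation in the statement equals $2-2(1-\delta)^n\leq2n\delta$.
\end{proof}

For a string $x$, define $z^x\in\C^n$ by $z^x_j=z_j$ if $x_j=0$, and $z_j^x=-\bar z_j$ if $x_j=1$. This is again a standard complex Gaussian vector. If $x\oplus J$ is the string $x$ with the bits in $J$ flipped, then
\begin{equation}\label{eq:poly}
(K(z)\chi)(x)=(1+s)^{-n/2}\sum_{J\subset\{1,\dots,n\}}s^{|J|/2}\,\chi(x\oplus J)\prod_{j\in J}z_j^x .
\end{equation}
Each amplitude is therefore a holomorphic polynomial in $z^x$.

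\section{Random Pure States Generated by a Measurement}\label{sec:ens}

Measuring the bath in the state \eqref{eq:psit} gives the outcome $x$ with probability $p_t(x)$. It leaves the system in the pure state $[\psi_t(x)]$, where $[v]$ is the ray spanned by $v$. The \emph{projected ensemble} is the random probability measure
$$\mathcal P_t=\sum_{x:\,p_t(x)>0}p_t(x)\,\delta_{[\psi_t(x)]}.$$

The \emph{Scrooge ensemble} and the \emph{subentropy} of a density matrix $\rho$ are given by
$$\int\varphi\,d\Scr_\rho=\E\big[\|\rho^{1/2}G\|^2\varphi([\rho^{1/2}G])\big],\qquad Q(\rho)=1-\gamma-\E f_1(G^*\rho G).$$
The measure $\Scr_{I/d}$ is uniform. The subentropy depends only on the nonzero eigenvalues, and vanishes on pure states. We shall use the identity of \cite{JRW}: for every unitary $V$,
\begin{equation}\label{eq:jrw}
S(\diag V\rho V^*)=Q(\rho)+\int S(\diag Vvv^*V^*)\,d\Scr_\rho([v]),\qquad\|v\|=1.
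\end{equation}
It follows by computing $\E\sum_if_1(|(V\rho^{1/2}G)_i|^2)$ in two ways, once with \eqref{eq:scale} and once by factoring out $\|\rho^{1/2}G\|^2$.

We encode the a priori information in the following way.

\begin{defn}
A \emph{prior} for $\psi_t$ is a deterministic family $(q(x),\rho_x)_x$, where $q$ is a positive probability vector and the $\rho_x$ are density matrices on $\C^d$, with the following property. If $\x$ has law $q$ and is independent of $\psi_t$, then
$$\Psi=\frac{\psi_t(\x)}{\sqrt{q(\x)}}\qquad\text{satisfies}\qquad\E[\Psi\Psi^*\mid\rho_\x]=\rho_\x .$$
\end{defn}

For $t>0$ there are always two natural priors.
\begin{enumerate}
\item The \emph{flat prior} is $q(x)=1/N$ and $\rho_x=\rho$, the mean reduced state of $\psi$ on $\C^d$.
\item The \emph{full prior} is defined by $q(x)\rho_x=\E\,\psi_t(x)\psi_t(x)^*$. In this case $\sum_xq(x)\Scr_{\rho_x}$ is a generalized Scrooge ensemble in the sense of \cite{Mark}.
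\end{enumerate}

We compare $\Psi$ with its Gaussian model $\rho_\x^{1/2}G$. For $\alpha\geq1$, put
$$\Delta_\alpha=\E f_\alpha\Big(\frac{p_t(\x)}{q(\x)}\Big)-\E f_\alpha(G^*\rho_\x G).$$
For both priors above,
\begin{equation}\label{eq:delta1}
\Delta_1=S(q)-(1-\gamma)+\sum_xq(x)Q(\rho_x)-\E S(p_t).
\end{equation}
For the flat prior and $\alpha>1$, the first term of $\Delta_\alpha$ is $N^{\alpha-1}\E\sum_xp_t(x)^\alpha$. These are the sums of moments used in \cite{NP} to bound R\'enyi entropies.

\begin{defn}\label{def:gauss}
A sequence of random vectors $\psi_t$, indexed by $n$ and equipped with priors, is \emph{asymptotically Gaussian} if
\begin{equation}\label{eq:gauss}
\E\,\bigg|\sum_xq(x)\Big[h\Big(\rho_x,\frac{\psi_t(x)}{\sqrt{q(x)}}\Big)-\E h(\rho_x,\rho_x^{1/2}G)\Big]\bigg|\longrightarrow0
\end{equation}
for every continuous $h$ with $h(\rho,e^{i\theta}v)=h(\rho,v)$ and $|h(\rho,v)|\leq C(1+\|v\|^2)$.
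\end{defn}

This is a statement about a single realization of $\psi_t$. Taking $h(\rho,v)=\|v\|^2\varphi([v])$, it implies deep thermalization: for every continuous $\varphi$,
\begin{equation}\label{eq:deep}
\int\varphi\,d\mathcal P_t-\sum_xq(x)\int\varphi\,d\Scr_{\rho_x}\longrightarrow0\quad\text{in probability.}
\end{equation}

\section{Almost Homogeneous Holomorphic Polynomials}\label{sec:poly}

\subsection{Definition and first properties}

For each $n$, let $\omega$ be a random element and let $w\in\C^n$ be an independent standard complex Gaussian vector. Let $P=P_n$ be a holomorphic polynomial in $w$, with values in a finite-dimensional Hilbert space and with coefficients depending on $\omega$. Denote by $\mu_n(k)$ the mean squared norm of its homogeneous part of degree $k$.

\begin{defn}
The sequence $(P_n)$ is \emph{almost homogeneous} of degree $\tau=\tau_n\to\infty$ if
$$\sum_k\mu_n(k)\Big(\frac k\tau-1\Big)^2\to0\qquad\text{and}\qquad\sup_n\sum_k\mu_n(k)e^{ak/\tau}<\infty\quad\text{for all }a>0.$$
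\end{defn}

If $F$ is scalar and almost homogeneous, so is its normalized holomorphic gradient $\nabla F/\sqrt\tau$, which has weight $k\mu_n(k)/\tau$ in degree $k-1$.

We realize $w$ as $B_1$, where $B$ is a complex Brownian motion independent of $\omega$. For an integer $1\leq m<\tau$, we split
\begin{equation}\label{eq:split}
w=y+u,\qquad y=B_{1-m/\tau},
\end{equation}
and we write $\E_u$ for the expectation given $(\omega,y)$.

\begin{lem}\label{lem:split}
Let $P$ be almost homogeneous. There is a constant $C$, independent of $m$, such that for each $m$ and all sufficiently large $n$:
\begin{enumerate}
\item[(a)] $\E\|\sum_ju_j\partial_jP(w)-mP(w)\|^2\leq Cm$;
\item[(b)] $\E\big|\,\|P(y+\zeta u)\|^2-|\zeta|^{2m}\|P(w)\|^2\big|\leq C\sqrt m\,|1-\zeta|$ for all $|\zeta|\leq1$.
\end{enumerate}
Moreover, for each $m$:
\begin{enumerate}
\item[(c)] $\Lambda=(\E_u\|P(w)\|^4)^{1/2}$ has expectation bounded in $n$.
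\end{enumerate}
\end{lem}

\begin{proof}
Put $\eta=m/\tau$ and expand $P(y+\zeta u)=\sum_r\zeta^rP_r$. The $P_r$ are orthogonal, and
\begin{equation}\label{eq:gen}
\sum_r|\zeta|^{2r}\E\|P_r\|^2=\E\|P(y+\zeta u)\|^2=\sum_k\mu_n(k)(1-\eta+\eta|\zeta|^2)^k .
\end{equation}
So $r\mapsto\E\|P_r\|^2$ is a mixture of binomial weights, and for large $n$
$$\sum_r(r-m)^2\E\|P_r\|^2\leq\sum_k\mu_n(k)\Big[m\frac k\tau+m^2\Big(\frac k\tau-1\Big)^2\Big]\leq Cm.$$
This is (a). Since $|\zeta^r-\zeta^m|\leq|r-m||1-\zeta|$, it also gives $\E\|P(y+\zeta u)-\zeta^mP(w)\|^2\leq Cm|1-\zeta|^2$, and (b) follows by Cauchy--Schwarz.

By Nelson's theorem \cite{Nel}, the Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. It acts on holomorphic functions by dilation, so $\Lambda\leq\E_u\|P(y+\sqrt3u)\|^2$. By \eqref{eq:gen}, $\E\Lambda\leq\sum_k\mu_n(k)e^{2mk/\tau}$.
\end{proof}

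\subsection{A correlation inequality}

The next lemma is the second-derivative computation of \cite{BCE}, written without their symmetry assumption. Let $\varpi_\lambda(d\theta)$ be the harmonic measure of the unit circle seen from $\lambda\in[0,1)$. From the Poisson kernel,
\begin{equation}\label{eq:poisson}
\int|1-e^{i\theta}|\,\varpi_\lambda(d\theta)\leq C(1-\lambda)\log\frac2{1-\lambda}.
\end{equation}

\begin{lem}\label{lem:sub}
Let $u,u'$ be independent circular Gaussian vectors with covariance $\eta I$. Let $\phi,g$ be continuous psh functions of polynomial growth. Then
$$\E\big[g(u)\,\phi(\lambda u+\sqrt{1-\lambda^2}\,u')\big]\leq\int\E\big[g(u)\,\phi(e^{i\theta}u)\big]\,\varpi_\lambda(d\theta).$$
\end{lem}

\begin{proof}
By scaling and Gaussian smoothing, we may assume that $\eta=1$ and that $\phi,g$ are smooth, with derivatives of polynomial growth. For $|\zeta|\leq1$, put $v=\zeta u+\sqrt{1-|\zeta|^2}u'$ and $a(\zeta)=\E[g(u)\phi(v)]$. The covariance of $(u,v)$ depends on $\zeta$ only through $\E v_i\bar u_j=\zeta\delta_{ij}$. Differentiating a Gaussian expectation with respect to its covariance, we get for $|\zeta|<1$
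$$\partial_\zeta a=\sum_i\E[\bar\partial_ig(u)\,\partial_i\phi(v)],\qquad\partial_{\bar\zeta}\partial_\zeta a=\sum_{i,j}\E[\partial_j\bar\partial_ig(u)\,\partial_i\bar\partial_j\phi(v)].$$
The last sum is the mean trace of a product of two positive semidefinite matrices. So $a$ is subharmonic in the disc. It is continuous up to the boundary, and the claim follows.
\end{proof}

\subsection{Limit laws}

In the rest of this section, $F$ is a scalar almost homogeneous sequence, and
$$X_n=|F(w)|^2,\qquad T_n=\|\nabla F(w)\|^2/\tau .$$
We are also given uniformly bounded variables $W_n\geq0$ depending only on $\omega$. We assume that
\begin{equation}\label{eq:standing}
(X_n)\text{ is uniformly integrable, and }(W_n,X_n,T_n)\to(W,X,T)\text{ in law}.
\end{equation}
For $c>0$, put $\ell_c(r)=\max(0,\log(r/c))$.

\begin{prop}\label{prop:limit}
Assume \eqref{eq:standing} and $\E X\log(1+X)<\infty$. Then $(T_n)$ is uniformly integrable, and
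\begin{equation}\label{eq:C3}
\E[T\log(1+T)]\leq\E[X\log(1+T)]<\infty.
\end{equation}
Moreover, $(W,X,T)$ can be realized together with a $\sigma$-field $\mathcal I$, with respect to which $W$ is measurable, such that the conditional expectation $\E'$ and covariance $\Cov'$ given $\mathcal I$ satisfy, almost surely,
\begin{gather}
\E'[Tg(X)]=\E'\int_0^Xg(r)\,dr\qquad\text{for all Borel }g\geq0,\label{eq:S}\\
\Cov'(\ell_c(X),T)\geq0,\qquad\Cov'\big(\ell_c(X),T-\log(1+T)\big)\geq0\qquad\text{for all }c>0.\label{eq:C12}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: integrability.} Take $m=1$ in \eqref{eq:split}. Keeping only the part of $F(y+u)$ which is linear in $u$, we get $\E_uX_n\geq\|\nabla F(y)\|^2/\tau$. The right-hand side has the law of $\|\nabla F(\sqrt{1-1/\tau}\,w)\|^2/\tau$. By almost homogeneity, the latter differs from $T_n/e$ by a term tending to $0$ in $L^1$.

Hence $(T_n)$ is uniformly integrable. By Jensen's inequality, $\E\beta(T/e)\leq\E\beta(X)$ for every convex nondecreasing Lipschitz $\beta$. Monotone convergence gives $\E T\log(1+T)<\infty$. Since $a\log(1+b)\leq a\log(1+a)+b\log(1+b)$, all the products in \eqref{eq:C3} and \eqref{eq:C12} are integrable.

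\emph{Step 2: the $\sigma$-field.} Put $V_n=(X_n,\,T_n,\,T_n-\log(1+T_n))$ and
$$M_{n,m}=\E[V_n\mid\omega,\,(B_v)_{v\leq1-m/\tau}].$$
These variables are uniformly integrable. Along a subsequence, $(W_n,V_n,(M_{n,m})_{m\geq1})$ converges in law to some $(W,V,(M_m)_{m\geq1})$. By uniform integrability, $M_m=\E[V\mid W,M_m,M_{m+1},\dots]$. This reverse martingale converges in $L^1$ to a limit $M$. We set $\mathcal I=\sigma(W,M)$, so that $M=\E'V$.

In what follows, $\kappa$ is a continuous function with values in $[0,1]$, and $\kappa_{n,m}=\kappa(W_n,M_{n,m})$. In the splitting \eqref{eq:split}, $\kappa_{n,m}$ depends only on $(\omega,y)$.

\emph{Step 3: proof of \eqref{eq:S}.} Let $g\in C_c^\infty(\R)$ and $\beta(r)=r^{-1}\int_0^rg$. Then $\bar\partial_j[\bar F\beta(|F|^2)]=\overline{\partial_jF}\,g(|F|^2)$. Gaussian integration by parts gives
$$\E_u\Big[\sum_ju_j\partial_jF\cdot\bar F\beta(X_n)\Big]=m\,\E_u[T_ng(X_n)].$$
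By Lemma \ref{lem:split}(a), for large $n$,
$$\Big|\E\Big[\kappa_{n,m}\Big(T_ng(X_n)-\int_0^{X_n}g\Big)\Big]\Big|\leq\frac{C\|g\|_\infty}{\sqrt m}.$$
Letting $n\to\infty$ and then $m\to\infty$ proves \eqref{eq:S} for this $g$. Under a regular conditional law, both sides of \eqref{eq:S} are integrals of $g$ against finite measures. A countable family of test functions shows that these measures agree almost surely.

\emph{Step 4: the main estimate.} Let $\phi$ be one of the three coordinates of $V_n$, and let $g$ be $\ell_c(X_n)$ or $\log(1+T_n)$. Denote their limits by $\phi_\infty$ and $g_\infty$. As functions of $w$, both $\phi$ and $g$ are nonnegative and psh, and $\E e^g\leq C$. Also, $\phi$ is a $1$-Lipschitz function of $\|P\|^2$ with $\phi\leq\|P\|^2$, where $P$ is $F$ or $\nabla F/\sqrt\tau$.

Fix $R>0$. For $m>R$, let $\lambda=\sqrt{1-R/m}$, let $u'$ be an independent copy of $u$, and put
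$$\phi^R=\E_{u'}\,\phi(y+\lambda u+\sqrt{1-\lambda^2}\,u'),\qquad\phi_\theta=\phi(y+e^{i\theta}u),$$
where only $u'$ is integrated out. We claim that for every $L>0$
\begin{equation}\label{eq:key}
\limsup_{m\to\infty}\,\limsup_{n\to\infty}\,\E[\kappa_{n,m}(g\wedge L)\phi^R]\leq\E[\kappa(W,M)g_\infty\phi_\infty].
\end{equation}

Let $A=\{\Lambda\leq\Lambda_0\}$, with $\Lambda$ as in Lemma \ref{lem:split}(c) and $\Lambda_0$ a constant. This event depends only on $(\omega,y)$. We apply Lemma \ref{lem:sub} conditionally on $(\omega,y)$ on $A$, and use $\E_u\phi^R=\E_u\phi$ on its complement:
\begin{equation}\label{eq:key1}
\E[\kappa_{n,m}(g\wedge L)\phi^R]\leq L\,\E[\one_{A^c}\phi]+\int\E[\one_A\kappa_{n,m}\,g\phi_\theta]\,\varpi_\lambda(d\theta).
\end{equation}
For fixed $m$, the first term tends to $0$ as $\Lambda_0\to\infty$, uniformly in $n$. This follows from Lemma \ref{lem:split}(c) and uniform integrability.

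For $b\geq2$ we have the pointwise bound
\begin{equation}\label{eq:key2}
g\phi_\theta\leq(g\wedge b)\phi+b|\phi_\theta-\phi|+be^{-b/2}e^g+2\phi_\theta\log\phi_\theta\,\one_{\{\phi_\theta\geq e^{b/2}\}}.
\end{equation}
Indeed, the first two terms suffice if $g\leq b$. If $g>b$, the third suffices when $\phi_\theta\leq e^{g/2}$, and the fourth otherwise. We bound the four contributions to \eqref{eq:key1}.
\begin{itemize}
\item As $n\to\infty$ and then $m\to\infty$, the first is at most the right-hand side of \eqref{eq:key}.
\item By Lemma \ref{lem:split}(b) and \eqref{eq:poisson}, the second is at most $C_R\,b\,m^{-1/2}\log(2m)$ for large $n$.
\item The third is at most $Cbe^{-b/2}$.
\item Given $(\omega,y)$, the variable $\phi_\theta$ has the law of $\phi$, and $\E[\one_A\phi^2]\leq\Lambda_0^2$. So $\one_A\phi\log\phi$ is uniformly integrable in $n$, and the upper limit of the fourth contribution is at most $2\E[\phi_\infty\log\phi_\infty\one_{\{\phi_\infty\geq e^{b/2}\}}]$. This bound depends on neither $\Lambda_0$ nor $m$, and it tends to $0$ as $b\to\infty$ by Step 1.
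\end{itemize}
Letting $n$, $\Lambda_0$, $m$ and $b$ tend to infinity, in this order, proves \eqref{eq:key}.

\emph{Step 5: large $R$ gives \eqref{eq:C12}.} Let $R$ be an integer, and let $M^\phi$ denote the coordinate of $M$ corresponding to $\phi$. The vectors $\lambda u$ and $\sqrt{1-\lambda^2}u'$ have covariances $\frac{m-R}\tau I$ and $\frac R\tau I$. So $(\omega,y,\phi^R)$ has the law of $(\omega,y,M^\phi_{n,R})$, and
$$\E|\phi^R-M^\phi_{n,m}|=\E|M^\phi_{n,R}-M^\phi_{n,m}|\xrightarrow[n\to\infty]{}\E|M^\phi_R-M^\phi_m|.$$
Thus \eqref{eq:key} gives
$$\E[\kappa(W,M)(g_\infty\wedge L)M^\phi]-L\,\E|M_R^\phi-M^\phi|\leq\E[\kappa(W,M)g_\infty\phi_\infty].$$
Let $R\to\infty$ and then $L\to\infty$. Since $\kappa$ is arbitrary and $M^\phi=\E'\phi_\infty$, we get $\Cov'(g_\infty,\phi_\infty)\geq0$. This proves \eqref{eq:C12} for rational $c$, hence for all $c$ by continuity.

\emph{Step 6: small $R$ gives \eqref{eq:C3}.} Take $\phi=X_n$, $g=\log(1+T_n)$, $\kappa=1$ and $R<1$. Keeping the terms of degree $0$ and $1$ in $u'$,
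$$\phi^R\geq|F(y+\lambda u)|^2+R\,\|\nabla F(y+\lambda u)\|^2/\tau .$$
By Lemma \ref{lem:split}(b), the right-hand side equals $\lambda^{2m}(X_n+RT_n)$ up to an error $O(m^{-1/2})$ in $L^1$. Since $\lambda^{2m}\to e^{-R}$, \eqref{eq:key} with $L\to\infty$ yields
$$R\,\E[T\log(1+T)]\leq(e^R-1)\,\E[X\log(1+T)].$$
It remains to divide by $R$ and let $R\to0$.
\end{proof}

\begin{thm}\label{thm:scalar}
Assume \eqref{eq:standing} and $\E[X\mid W]=W$. Then for every $\alpha\geq1$
$$\E f_\alpha(X)\geq\E f_\alpha(WE).$$
If equality holds for one $\alpha\geq1$, then $T=W$ almost surely.
\end{thm}

\begin{proof}
Write $f=f_\alpha$ and $\hat f(r)=\E f(rE)$. The right-hand side is finite, so we may assume $\E f(X)<\infty$. Then Proposition \ref{prop:limit} applies. Put $\bar X=\E'X$. By \eqref{eq:S}, we also have $\bar X=\E'T$. On the event $\{\bar X=0\}$, both $X$ and $T$ vanish.

We work under the conditional law given $\mathcal I$, where $\bar X$ is a constant, and assume $\bar X>0$. Let
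$$g(r)=\int_0^\infty f'(r+\bar Xv)e^{-v}\,dv.$$
Integration by parts shows that $f(r)-\hat f(\bar X)=\int_0^rg-\bar Xg(r)$. Up to a positive factor, $rg'(r)$ is the integral of $r(r+\bar Xv)^{\alpha-2}e^{-v}$. Because $\alpha\geq1$, it increases strictly from $0$. Hence $g=g(0)+\int\ell_c\,\nu(dc)$, where the positive measure $\nu=d(rg')$ has full support in $(0,\infty)$. By \eqref{eq:S} and \eqref{eq:C12},
\begin{equation}\label{eq:deficit}
\E'f(X)-\hat f(\bar X)=\E'[(T-\bar X)g(X)]=\int\Cov'(\ell_c(X),T)\,\nu(dc)\geq0 .
\end{equation}
The function $\hat f$ is strictly convex and $\E[\bar X\mid W]=W$. So $\E f(X)\geq\E\hat f(\bar X)\geq\E\hat f(W)$, which is the inequality.

Suppose that equality holds. Then $\bar X=W$, and by \eqref{eq:deficit} and continuity, $\Cov'(\ell_c(X),T)=0$ for all $c$. The second inequality in \eqref{eq:C12} now gives $\Cov'(\ell_c(X),\log(1+T))\leq0$. We integrate over $c$, using $\int_0^\infty\ell_c(r)\,dc=r$, and combine the result with \eqref{eq:C3}:
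$$\E[T\log(1+T)]\leq\E[X\log(1+T)]\leq\E[W\log(1+T)].$$
Since $\E'T=W$, this reads
$$\E\big[(T-W)(\log(1+T)-\log(1+W))\big]\leq0.$$
The integrand is positive unless $T=W$.
\end{proof}

\section{The Maximum Entropy Principle}\label{sec:main}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix $d\geq1$, and let $t=t_n\in(0,\infty]$ satisfy $nt_n\to\infty$. For each $n$, let $\psi$ be a unit vector of $\C^d\otimes(\C^2)^{\otimes n}$, deterministic or independent of the noise, and let $(q(x),\rho_x)$ be a prior for $\psi_t$. Then, as $n\to\infty$:
\begin{enumerate}
\item $\liminf\Delta_\alpha\geq0$ for every $\alpha\geq1$.
\item If $\Delta_\alpha\to0$ for one $\alpha\geq1$, then $\psi_t$ is asymptotically Gaussian.
\item $\psi_t$ is asymptotically Gaussian if and only if the L\'evy distance between the laws of the real random variables $p_t(\x)/q(\x)$ and $G^*\rho_\x G$ tends to $0$.
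\end{enumerate}
In particular, the hypothesis of (2) and the condition in (3) each imply \eqref{eq:deep}.
\end{thm}

Recall that $p_t(\x)/q(\x)=\|\Psi\|^2$. We deduce the theorem from a statement on limit laws.

\begin{prop}\label{prop:master}
In the setting of Theorem \ref{thm:main}, suppose that along a subsequence $\|\Psi\|^2$ is uniformly integrable and $(\rho_\x,\|\Psi\|^2)\to(\rho,Z)$ in law. Then
$$\E f_\alpha(Z)\geq\E f_\alpha(G^*\rho G)\qquad\text{for all }\alpha\geq1.$$
If equality holds for one $\alpha$, then \eqref{eq:gauss} holds along this subsequence.
\end{prop}

\begin{proof}
We may pass to further subsequences freely.

\emph{Step 1: the inequality.} Put $\tau=\min(nt/2,n^{1/4})$ and $s=\tau/n$, so that $\tau\to\infty$ and $ns^2\to0$. Realize $\psi_t$ as $\bU_{2s}\chi$, with $\chi$ a unit vector independent of the noise in $\bU_{2s}$. Let $z$ and $D$ be given by Lemma \ref{lem:model}, take $\x$ independent of all these variables, and set
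$$\tilde\psi=K(z)\chi,\qquad\omega=(\x,\chi),\qquad w=z^\x,\qquad\Phi_n=\tilde\psi(\x)/\sqrt{q(\x)}.$$
The vector $w$ is standard Gaussian and independent of $\omega$. By \eqref{eq:poly}, $\Phi_n$ is a holomorphic polynomial in $w$ with weights
$$\mu_n(k)=\binom nk\frac{s^k}{(1+s)^n}.$$
This binomial law has mean $\tau/(1+s)$ and variance at most $\tau$, and $\sum_k\mu_n(k)e^{ak/\tau}\leq\exp(\tau(e^{a/\tau}-1))$. So $\Phi_n$ is almost homogeneous of degree $\tau$, whatever the state $\psi$.

By Lemma \ref{lem:model}, $\Phi_n\Phi_n^*-\Psi\Psi^*\to0$ in $L^1$. In particular $\|\Phi_n\|^2$ is uniformly integrable. The matrices $\mathsf T_n=\tau^{-1}\sum_j\partial_j\Phi_n(\partial_j\Phi_n)^*$ are bounded in $L^1$. We may therefore assume that $(\rho_\x,\Phi_n,\mathsf T_n)\to(\rho,\Phi,\mathsf T)$ in law, with $\|\Phi\|^2=Z$ and $\E[\Phi\Phi^*\mid\rho]=\rho$.

For $v\in\C^d$, Theorem \ref{thm:scalar} applied to $F=v^*\Phi_n$ and $W_n=v^*\rho_\x v$ gives
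\begin{equation}\label{eq:v}
\E f_\alpha(|v^*\Phi|^2)\geq\E f_\alpha\big((v^*\rho v)E\big).
\end{equation}
Integrate this over a standard Gaussian $v$. Since $|G^*\Phi|^2$ has the law of $ZE$, we get $\E f_\alpha(ZE)\geq\E f_\alpha((G^*\rho G)E)$. Both $Z$ and $G^*\rho G$ have mean $1$, so by \eqref{eq:scale} this is equivalent to the stated inequality.

From now on, assume that equality holds. Then \eqref{eq:v} is an equality for almost every $v$. For such $v$, Theorem \ref{thm:scalar} gives $v^*\mathsf Tv=v^*\rho v$ almost surely. Hence $\mathsf T=\rho$. Also, $(\mathsf T_n)$ is uniformly integrable by Proposition \ref{prop:limit}.

\emph{Step 2: no direction of the noise has a large effect.} Let $\mathsf C$ be the Gram matrix $\mathsf C_{ab}=\operatorname{Re}\langle\partial_a\tilde\psi,\partial_b\tilde\psi\rangle$, where $a,b$ run over the $2n$ real coordinates of $z$. We claim that
\begin{equation}\label{eq:gram}
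\E\|\mathsf C\|_{\mathrm{op}}=o(\tau).
\end{equation}

The operator $(\partial_aK)^*\partial_bK$ is a tensor product. On the qubits not involved in $a$ or $b$, its factors are the scalars $(1+s|z_j|^2)/(1+s)$. Their product has mean $1$ and variance at most $(1+s^2)^n-1=o(1)$. The remaining one or two factors are independent of these, and give $s$ times a bounded constant matrix, up to an error $O(s^{3/2})$ in $L^2$. So, given $\chi$, each entry of $\mathsf C$ has variance $o(s^2)$, uniformly. With $\bar{\mathsf C}=\E[\mathsf C\mid\chi]$, the Hilbert--Schmidt bound gives
$$\E\|\mathsf C-\bar{\mathsf C}\|_{\mathrm{op}}=2n\cdot o(s)=o(\tau).$$

Choose a top unit eigenvector of $\bar{\mathsf C}$ as a measurable function of $\chi$. In the coordinates $w$, it becomes a unit vector $e\in\C^n$ depending only on $\omega$, and $\E\|\bar{\mathsf C}\|_{\mathrm{op}}=\E\|\partial_e\Phi_n\|^2$. The variable $\xi=e^*w$ is a standard complex Gaussian. Expanding $\Phi_n$ in powers of $\xi$ and using $\E|\xi|^{2r}=r!$, we find
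$$\E\|\partial_e\Phi_n\|^2\leq\E[|\xi|^2\|\Phi_n\|^2],\qquad\E[|\xi|^4\|\Phi_n\|^2]\leq\sum_k(k+2)^2\mu_n(k)\leq C\tau^2 .$$
By Cauchy--Schwarz and uniform integrability,
$$\E\|\partial_e\Phi_n\|^2\leq\sqrt\tau+C\tau\,\E\big[\|\Phi_n\|^2\one_{\{|\xi|^2>\sqrt\tau\}}\big]^{1/2}=o(\tau).$$
This proves \eqref{eq:gram}.

\emph{Step 3: Gaussianity.} By uniform integrability and approximation, it suffices to prove \eqref{eq:gauss} for real, smooth, compactly supported, phase-invariant $h$. Put $h_0(\rho,v)=h(\rho,v)-\E h(\rho,\rho^{1/2}G)$ and
$$Y_n=\sum_xq(x)\,h_0\big(\rho_x,\tilde\psi(x)/\sqrt{q(x)}\big).$$
This is a bounded Lipschitz function of $\tilde\psi$, with constants independent of $n$. By Lemma \ref{lem:model} and phase invariance, it is enough to show that $\E Y_n^2\to0$. By \eqref{eq:gram}, the real gradient of $Y_n$ in $w$ has mean squared norm $o(\tau)$. We may assume that $Y_n\to Y$ in law, jointly with the variables of Step 1.

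Fix $v\in\C^d$ and $r\in\R$, and put $F=v^*\Phi_n$. Let $\kappa=\kappa(\rho_\x,Y_n)$, with $\kappa$ smooth. Integration by parts in $w$ gives
$$\frac1\tau\E\Big[\sum_jw_j\partial_jF\cdot\kappa e^{ir(F+\bar F)}\Big]=ir\,\E\big[v^*\mathsf T_nv\;\kappa e^{ir(F+\bar F)}\big]+\frac1\tau\E\Big[e^{ir(F+\bar F)}\sum_j\partial_jF\,\bar\partial_j\kappa\Big].$$
The last term tends to $0$ by Cauchy--Schwarz. By almost homogeneity, $\tau^{-1}\sum_jw_j\partial_jF-F\to0$ in $L^2$. We pass to the limit in this identity and in its analogue for $\bar F$, using $\mathsf T=\rho$. It follows that
$$\varphi(r)=\E[e^{2ir\operatorname{Re}v^*\Phi}\mid\rho,Y]\qquad\text{satisfies}\qquad\varphi'(r)=-2r\,(v^*\rho v)\,\varphi(r).$$
Hence, given $(\rho,Y)$, the vector $\Phi$ is a circular Gaussian with covariance $\rho$.

Finally, $Y_n$ is a function of $(\chi,z)$, and $\x$ is independent of this pair. Therefore
$$\E Y_n^2=\E[Y_n\,h_0(\rho_\x,\Phi_n)]\longrightarrow\E[Y\,h_0(\rho,\Phi)]=0.\qedhere$$
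\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The pairs $(\rho_\x,\|\Psi\|^2)$ are tight. Consider a subsequence along which they converge in law to $(\rho,Z)$ and $\Delta_\alpha$ is bounded above. Since $f_\alpha$ is superlinear, $\|\Psi\|^2$ is uniformly integrable along it. By Fatou's lemma and Proposition \ref{prop:master},
$$\liminf\Delta_\alpha\geq\E f_\alpha(Z)-\E f_\alpha(G^*\rho G)\geq0 .$$
This proves (1). If $\Delta_\alpha\to0$, every limit point is an equality case, which proves (2).

Under the condition in (3), every limit point $Z$ has the law of $G^*\rho G$. In particular $\E Z=1=\E\|\Psi\|^2$, which gives uniform integrability, and we are again in the equality case. The converse follows by taking $h$ to be a function of $\|v\|^2$ in \eqref{eq:gauss}.
\end{proof}

\section{Consequences and Sharpness}\label{sec:cons}

In the three corollaries below, $n\to\infty$ and $nt_n\to\infty$. The first contains the bound \eqref{eq:intro}, which turns out to be uniform in the dimension of the system.

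\begin{cor}\label{cor:entropy}
There is a sequence $\varepsilon_n\to0$, depending only on $(t_n)$, with the following property. For every $d\leq N$ and every density matrix $\rho$ on $\C^d$,
$$0\leq\max_\psi\E S(p_t)-\sum_{k=2}^N\frac1k-Q(\rho)\leq\varepsilon_n,$$
where the maximum is over unit vectors with reduced state $\rho$. If $\rho$ is fixed and a sequence of such vectors attains the maximum up to $o(1)$, then $\mathcal P_t\to\Scr_\rho$ weakly, in probability.
\end{cor}

\begin{proof}
We have $\sum_{k=2}^N1/k=\log N-(1-\gamma)+o(1)$. For $d=1$, the upper bound follows from \eqref{eq:delta1} and Theorem \ref{thm:main}(1), applied to a sequence of maximizers with the flat prior.

In general $p_t=\diag\bU_t\varrho\bU_t^*$, where the reduced state $\varrho$ of the bath has the same nonzero eigenvalues as $\rho$. Apply \eqref{eq:jrw} to $\varrho$ with $V=\bU_t$, and use the case $d=1$ under the integral. This gives the upper bound with the same $\varepsilon_n$.

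If the bath is first rotated by a Haar unitary of size $N$, then \eqref{eq:jrw} shows that the mean entropy is exactly $Q(\rho)+\sum_{k=2}^N1/k$. This gives the lower bound. The last assertion is Theorem \ref{thm:main}(2).
\end{proof}

The case $\alpha=2$ turns information on two copies of the state into convergence of all the moments of the projected ensemble. Let $\mathbb F$ be the operator exchanging the two copies.

\begin{cor}\label{cor:design}
Fix $d$, and suppose that
$$\E(\psi\psi^*)^{\otimes2}\leq(1+o(1))\frac{I+\mathbb F}{dN(dN+1)},$$
as is the case for a state $2$-design with vanishing relative error. Then $\mathcal P_t$ converges weakly, in probability, to the uniform measure.
\end{cor}

\begin{proof}
The hypothesis gives $N\E\sum_xp_t(x)^2\leq1+1/d+o(1)$. Since $\E(G^*\rho G)^2=1+\trace\rho^2$, the flat prior satisfies $\Delta_2\leq1/d-\trace\rho^2+o(1)$. By Theorem \ref{thm:main}(1), $\rho\to I/d$ and $\Delta_2\to0$. We conclude with Theorem \ref{thm:main}(2).
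\end{proof}

Without noise, the result of \cite{MHHP} uses a $2k$-design to control the $k$-th moment. It is noted there that random stabilizer states form a $3$-design, although their projected ensembles are far from being $2$-designs. By Corollary \ref{cor:design}, any Brownian error with $t\gg1/n$ removes this obstruction. The corollary also applies to brickwork circuits of sufficiently large logarithmic depth, with Haar or Clifford gates, which generate relative-error state $2$-designs \cite{DHB,HHRH}.

The next corollary allows an arbitrary mean state.

\begin{cor}\label{cor:general}
Fix $d$. Let $\sigma=\E\psi\psi^*$, and let $\Sigma_x=(I\otimes e_x^*)\bU_t\sigma\bU_t^*(I\otimes e_x)$. Suppose that
\begin{equation}\label{eq:hyp}
\E(\psi\psi^*)^{\otimes2}\leq(1+o(1))\,\sigma^{\otimes2}(I+\mathbb F)\qquad\text{and}\qquad\sum_x\E\|\Sigma_x-\E\Sigma_x\|_1\to0 .
\end{equation}
Then \eqref{eq:deep} holds for the full prior.
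\end{cor}

\begin{proof}
Put $\mathsf S=\Sigma_\x/q(\x)$, so that $\E\|\mathsf S-\rho_\x\|_1\to0$. Given $(\x,\bU_t)$, the variable $\|\Psi\|^2$ has mean $\trace\mathsf S$ and second moment at most $(1+o(1))((\trace\mathsf S)^2+\trace\mathsf S^2)$. With $A=\{\trace\mathsf S\leq2\}$, we get
$$\E[\one_{A^c}\|\Psi\|^2]\to0,\qquad\E[\one_A\|\Psi\|^4]\leq1+\E\trace\rho_\x^2+o(1).$$
So $\|\Psi\|^2$ is uniformly integrable, and every limit point satisfies $\E Z^2\leq\E(G^*\rho G)^2$. This is the equality case of Proposition \ref{prop:master}.
\end{proof}

\begin{rem}
The first condition in \eqref{eq:hyp} holds for the long-time distribution of any state evolving under a Hamiltonian with nondegenerate energy gaps. Indeed, the second moment is then $\sigma^{\otimes2}(I+\mathbb F)$ minus a positive operator.

The second condition involves only the mean state. It holds, for example, if $nt^2\to0$ and $\sigma$ is a mixture of products $\rho\otimes\sigma_1\otimes\dots\otimes\sigma_n$, where the $\sigma_j$ are diagonal with entries at least a fixed $c>0$. For each such product, \eqref{eq:small} and Cauchy--Schwarz bound the sum in \eqref{eq:hyp} by $((1+t^2/c)^n-1)^{1/2}$. We do not verify this condition for any particular interacting Hamiltonian.
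\end{rem}

We finish by showing that the amount of noise cannot be reduced.

\begin{prop}\label{prop:sharp}
Suppose that $nt_n\to c\in[0,\infty)$, and use the flat prior. For $d=1$ there are random states with $\lim\Delta_\alpha<0$ for every $\alpha\geq1$. For $d=2$ there are random states which satisfy the condition on laws in Theorem \ref{thm:main}(3) but are not asymptotically Gaussian.
\end{prop}

\begin{proof}
Let $\Xi$ be a phase-invariant random vector in $\C^d$ with covariance $I/d$. Let $\psi$ be the normalization of $\sum_x\Xi_x\otimes e_x$, where the $\Xi_x$ are independent copies of $\Xi$. By \eqref{eq:small}, the squared modulus of a diagonal entry of $\bU_t$ tends in probability to $r=e^{-c/2}$, and the largest off-diagonal entry tends to $0$. The law of large numbers and Lindeberg's theorem give
$$\Psi\longrightarrow\sqrt r\,\Xi+\sqrt{(1-r)/d}\;G\qquad\text{in law}.$$

For $d=1$, take $|\Xi|=1$. All moments of $\Psi$ are bounded by Khintchine's inequality. So $\Delta_\alpha\to\Theta(r)-\E\Theta(rE)$, where $\Theta(a)=\E f_\alpha(|\sqrt a+\sqrt{1-r}\,G|^2)$. The function $\Theta$ is strictly convex. This is clear if $r=1$. If $r<1$, then $|\sqrt a+\sqrt{1-r}\,G|^2/(1-r)$ is distributed as a sum of $1+\mathsf N$ independent copies of $E$, with $\mathsf N$ Poisson of mean $a/(1-r)$. So $\Theta''$ is a positive multiple of a mean second difference of $f_\alpha$. By Jensen's inequality, the limit of $\Delta_\alpha$ is negative.

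For $d=2$, let $\|\Xi\|$ have the law of $\|G\|/\sqrt2$, and let $\Xi$ lie on one of the two coordinate axes, chosen uniformly and independently. The law of the norm of the limit depends only on the law of $\|\Xi\|$, so it agrees with the Gaussian model. The limit itself is phase invariant. It is not Gaussian, because its characteristic function is that of $\sqrt r\,\Xi$ times a Gaussian one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCE} F. Barthe and D. Cordero-Erausquin, \emph{A Gaussian correlation inequality for plurisubharmonic functions}, Ann. Inst. Henri Poincar\'e Probab. Stat. 61 (2025), 2911--2920.

\bibitem{Cot} J. Cotler et al., \emph{Emergent quantum state designs from individual many-body wave functions}, PRX Quantum 4 (2023), 010311.

\bibitem{DHB} A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brand\~ao, \emph{Random quantum circuits anticoncentrate in log depth}, PRX Quantum 3 (2022), 010333.

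\bibitem{GMQX} S. Ghosh, A. Mirani, Y. Quek and M. Xu, \emph{Design boosters: from constant-time quantum chaos to $\infty$-designs and beyond}, preprint (2025).

\bibitem{GZ} S. Gnutzmann and K. \.Zyczkowski, \emph{R\'enyi--Wehrl entropies as measures of localization in phase space}, arXiv:quant-ph/0106016.

\bibitem{GLMTZ} S. Goldstein, J. L. Lebowitz, C. Mastrodonato, R. Tumulka and N. Zangh\`i, \emph{Universal probability distribution for the wave function of a quantum system entangled with its environment}, Comm. Math. Phys. 342 (2016), 965--988.

\bibitem{HHRH} M. Heinrich, J. Haferkamp, I. Roth and J. Helsen, \emph{Anticoncentration is (almost) all you need}, arXiv:2510.23719.

\bibitem{HC} W. W. Ho and S. Choi, \emph{Exact emergent quantum state designs from quantum chaotic dynamics}, Phys. Rev. Lett. 128 (2022), 060601.

\bibitem{Hung} S.-H. Hung, \emph{Random quantum circuits beyond moment matching}, arXiv:2610.02135.

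\bibitem{JRW} R. Jozsa, D. Robb and W. K. Wootters, \emph{Lower bound for accessible information in quantum mechanics}, Phys. Rev. A 49 (1994), 668--677.

\bibitem{Mark} D. K. Mark, F. Surace, A. Elben, A. L. Shaw, J. Choi, G. Refael, M. Endres and S. Choi, \emph{A maximum entropy principle in deep thermalization and in Hilbert-space ergodicity}, arXiv:2403.11970.

\bibitem{MHHP} W.-K. Mok, T. Haug, W. W. Ho and J. Preskill, \emph{Nature is stingy: Universality of Scrooge ensembles in quantum many-body systems}, arXiv:2601.00266.

\bibitem{NP} I. Nechita and C. Pellegrini, \emph{Random pure quantum states via unitary Brownian motion}, arXiv:1201.5333.

\bibitem{Nel} E. Nelson, \emph{The free Markoff field}, J. Funct. Anal. 12 (1973), 211--227.

\bibitem{NO} D. Nualart and S. Ortiz-Latorre, \emph{Central limit theorems for multiple stochastic integrals and Malliavin calculus}, Stochastic Process. Appl. 118 (2008), 614--628.

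\bibitem{NuP} D. Nualart and G. Peccati, \emph{Central limit theorems for sequences of multiple stochastic integrals}, Ann. Probab. 33 (2005), 177--193.

\bibitem{SH} A. Sen and N. Hunter-Jones, \emph{Local random quantum circuits converge to the Porter--Thomas distribution in polynomial depth}, arXiv:2610.02125.

\bibitem{WR} H. Wilming and I. Roth, \emph{High-temperature thermalization implies the emergence of quantum state designs}, arXiv:2202.01669.

\end{thebibliography}

\end{document}
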